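\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\dref#1{(\ref{#1})}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Sharp Sampling Theorem for Subanalytic Systems with Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many output samples are needed to estimate the state and the disturbance of a nonlinear system of order $n$ when the disturbance dynamics are unknown. The plant is given by Lipschitz subanalytic maps on a compact set. The disturbance obeys a known H\"older bound and may enter the output. The only structural assumption is that the output on any time interval determines the state and the disturbance on that interval. We prove that $4^n$ samples, placed on a binary tree of well separated time scales, give any prescribed accuracy, whatever the number of disturbance channels and the degree of the nonlinearities. For sampling times fixed in advance in a unit window, $4^n-1$ samples are not always enough, even for polynomial plants and polynomial disturbances with bounded coefficients. The tree is necessary as well, for schemes of bounded size that are to work for all plants. Thus $4^n$ takes the place of the number $2n+1$ of the disturbance free theory. For globally observable analytic plants operating in a known compact set, we obtain an extended dynamics observer with a fixed number of stored samples. It has no peaking, tolerates small measurement noise, and is exact in finite time when the disturbance model is correct and there is no noise.

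\vspace{0.3cm}
\noindent {\bf Keywords:} Active disturbance rejection control, delay embedding, high-gain, observability, observer, unknown input.
\end{abstract}

\section{Introduction}

An observer draws on two sources: what is known beforehand and what is measured online. The methods for dealing with a disturbance differ mainly in how much they ask of the first source. The internal model principle \cite{FW} needs the dynamics that generate the disturbance, and gives zero steady-state error. The extended state observer of active disturbance rejection control \cite{Han} and the high-gain observer \cite{KP} need only bounds, and give an error that is small when the gain is large. Feng and Guo \cite{FG} combined the two approaches in their extended dynamics observer (EDO) for single-input single-output linear systems. They defined observability relative to a set of disturbances, and put forward the principle that high-gain works whenever the plant is observable in this sense.

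This principle raises a quantitative question. High-gain extracts the state from the output on a short time window. How much of that output has to be kept, and how does the amount depend on the prior information about the disturbance? Without disturbance, the answer is classical. Aeyels \cite{Aeyels} and Takens \cite{Takens} showed that $2n+1$ samples determine the state of a generic system of order $n$. By a theorem of Sontag \cite{Sontag}, the same count holds for every observable analytic system, with generic sampling times. A disturbance with known dynamics of order $q$ is covered by replacing $n$ with $n+q$.

When the disturbance dynamics are unknown, these dimension counts break down. The trajectories form an infinite-dimensional family, and each new sample brings new unknowns. The delay embeddings for forced systems in \cite{Stark} let the reconstruction depend on the forcing. The theory of unknown inputs provides criteria for linear systems \cite{Hautus}, genericity results \cite{BG} and local rank tests \cite{Martinelli}. Nonlinear high-gain designs assume a normal form, or that finitely many output derivatives determine the state \cite{GK,KP,TP}. Sample counts under bounded measurement noise were studied recently in \cite{Bar}. We know of no earlier result that bounds the number of samples for general nonlinear plants with unknown inputs, independently of the required accuracy.

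In this paper, we find the exact number. Consider the system
\begin{equation}\label{plant}
\dot x(t)=f(x(t),d(t)),\qquad y(t)=h(x(t),d(t)),
\end{equation}
where $x(t)\in\R^n$ is the state, $d(t)\in\R^m$ is the disturbance and $y(t)\in\R^p$ is the measurement. A known input is included by listing it in both $d$ and $y$. We assume that $f$ and $h$ are Lipschitz and subanalytic on a compact set containing the trajectories, and that \dref{plant} is observable on every time interval. No normal form, relative degree or rank condition is imposed. Finitely many samples cannot give $d$ exactly, even for $\dot x=d$, $y=x$. We therefore ask for a number of samples that stays fixed while the error tends to zero. The results are as follows.
\begin{itemize}
\item If $d$ obeys a known H\"older bound, then $4^n$ samples on a sufficiently separated binary tree of depth $2n$ determine $(x,d)$ up to a power of the window length (Theorem \ref{ThUpper}).
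\item There is an observable polynomial plant for which any $4^n-1$ prescribed sampling times in $[0,1]$ fail, already for polynomial disturbances with bounded coefficients (Theorem \ref{ThLower}). A sequence of shrinking sampling sets of bounded size works for all plants if and only if it contains trees of depth $2n$ with unbounded separation (Corollary \ref{CoIff}).
\item For globally observable analytic plants and a disturbance model of order $q$, there is an EDO that stores $4^n+2(n+q)+1$ samples. Without noise its error is at most $M\eta^\beta/\omega$, where $\eta$ is the model mismatch, $\omega$ is the gain and $\beta>0$ (Theorem \ref{ThEDO}).
\end{itemize}
So the principle of \cite{FG} holds for all these nonlinear plants, provided that several time scales are used at once. In the worst case, not knowing the disturbance dynamics changes the number of samples from linear to exponential in $n$, and knowing that the disturbance is smooth does not reduce it.

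Several ingredients come from elsewhere. The descending chain of Section \ref{SecObs} is a singular version of the zero dynamics algorithm \cite{Isidori}, with tangent spaces replaced by limits of secants, as in Glaeser's work \cite{Glaeser}. Sharp finiteness numbers that are exponential in the dimension are known for Lipschitz selections \cite{FS}. Section \ref{SecKnown} adapts the dimension count of \cite{Sontag}, and the estimates are obtained by fitting data on a window, as in moving horizon estimation \cite{MM}.

We proceed as follows. Section \ref{SecObs} turns observability into an inequality between two time instants. Section \ref{SecUpper} proves that trees are sufficient, and Section \ref{SecLower} that they are necessary. Sections \ref{SecKnown} and \ref{SecEDO} treat observer design with known and with general disturbance dynamics. Section \ref{SecFeedback} gives an output feedback, and Section \ref{SecEnd} concludes the paper.

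Throughout the paper, $|\cdot|$ is the Euclidean norm, and $C$ denotes positive constants that may change from line to line. For a finite set $S\subset\R$, $\diam S$ and $\gap S$ are the largest and the smallest distance between distinct points of $S$. A single point has diameter zero.

\section{Disturbance sets and observability}\label{SecObs}

We call a set \emph{tame} if it is globally subanalytic, and a map tame if its graph is. Semialgebraic sets and bounded subanalytic sets are tame. So are the restrictions of real-analytic maps to closed balls, and their compositions with saturations and dead zones. We use the following standard facts \cite{BM,DM}.
\begin{itemize}
\item[(T1)] A set defined from tame sets by Boolean operations and quantifiers over real variables is tame. A tame subset of $\R$ is a finite union of points and intervals. Tame maps do not increase dimension, and those with finite fibers preserve it. A tame subset of $\R^k$ of dimension less than $k$ has measure zero.
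\item[(T2)] A tame surjection has a tame right inverse.
\item[(T3)] Let $Y'\subset Y$ be nonempty tame sets of the same dimension, and let $\varphi$ be a tame map on $Y'$. Then $Y'$ contains a nonempty embedded analytic manifold $U$, open in $Y$, on which $\varphi$ is analytic.
\item[(T4)] (\L ojasiewicz inequality.) Let $\phi$ and $\psi$ be continuous tame functions on a compact set, with $\psi^{-1}(0)\subset\phi^{-1}(0)$. Then $|\phi|\le C|\psi|^\alpha$ for some $C>0$ and $\alpha\in(0,1]$.
\end{itemize}

Let $c(x,d)$ be the quantity to be estimated. The main case is $c(x,d)=(x,d)$, but $c(x,d)=x$ is also allowed.

\begin{assumption}\label{As1}
The sets $\X\subset\R^n$ and $\D\subset\R^m$ are nonempty, compact and tame. The maps $f$, $h$ and $c$ are Lipschitz and tame on $\X\times\D$.
\end{assumption}

A \emph{trajectory} is a continuous map $(x,d)$ from an interval into $\X\times\D$ that satisfies \dref{plant}. For $0<\gamma\le1$ and $L>0$, the disturbance set $\Theta(\gamma,L)$ consists of the signals with
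\begin{equation*}
|d(t')-d(t)|\le L|t'-t|^\gamma\quad\mbox{whenever }|t'-t|\le1 .
\end{equation*}
The case $\gamma=1$ corresponds to the signal space of \cite{FG}. The next definition is the nonlinear form of the one given there, but we require it only for analytic signals.

\begin{definition}\label{DeObs}
System \dref{plant} is \emph{observable} if any two analytic trajectories $(x,d)$ and $(\tilde x,\tilde d)$ with the same output on an interval of positive length satisfy $c(x,d)=c(\tilde x,\tilde d)$ on that interval.
\end{definition}

To compare two trajectories, write $\zeta=(x,d,\tilde x,\tilde d)\in\mathcal P=(\X\times\D)^2$, and set
\begin{gather*}
\pi\zeta=(x,\tilde x)\in\R^{2n},\qquad F(\zeta)=(f(x,d),f(\tilde x,\tilde d)),\\
H(\zeta)=h(x,d)-h(\tilde x,\tilde d),\qquad
\Delta=\{\zeta\in\mathcal P\ |\ c(x,d)=c(\tilde x,\tilde d)\}.
\end{gather*}
Let $Z_0=\Delta\cup H^{-1}(0)$. Given $Z_j$, let $\mathcal K_j$ be the closure of
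\begin{equation*}
\{(\zeta,\zeta',s,v)\ |\ \zeta,\zeta'\in Z_j,\ 0<s\le1,\ \pi\zeta'-\pi\zeta=sv,\ |v-F(\zeta)|\le1\},
\end{equation*}
and define
\begin{equation}\label{chain}
Z_{j+1}=\Delta\cup\{\zeta\ |\ (\zeta,\zeta,0,F(\zeta))\in\mathcal K_j\}.
\end{equation}
Thus a point outside $\Delta$ survives if its velocity is a limit of difference quotients taken in $Z_j$. All these sets are compact and tame, and $Z_{j+1}\subset Z_j$.

\begin{lemma}\label{LmChain}
Suppose that Assumption \ref{As1} holds and that \dref{plant} is observable. Then $Z_{2n}=\Delta$.
\end{lemma}

\begin{proof}
Put $Y_{-1}=\R^{2n}$ and $Y_j=\pi(Z_j\setminus\Delta)$ for $j\ge0$. It suffices to show, for $j\ge-1$, that $\dim Y_{j+1}<\dim Y_j$ whenever $Y_{j+1}\ne\emptyset$. Suppose instead that the dimensions are equal. By (T2), there is a tame map $\varphi:Y_{j+1}\to Z_{j+1}\setminus\Delta$ with $\pi\varphi(z)=z$. By (T3), there is a nonempty analytic manifold $U\subset Y_{j+1}$, open in $Y_j$, on which $\varphi$ and $F\circ\varphi$ are analytic.

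We claim that $F\circ\varphi$ is tangent to $U$. For $j=-1$ this is clear, because $U$ is open in $\R^{2n}$. Let $j\ge0$, $z\in U$ and $\zeta=\varphi(z)$. By \dref{chain}, there are points $\zeta_k,\zeta_k'\in Z_j$ tending to $\zeta$ and positive numbers $s_k\to0$ such that
\begin{equation*}
(\pi\zeta_k'-\pi\zeta_k)/s_k\to F(\zeta).
\end{equation*}
Since $\Delta$ is closed, $\zeta_k$ and $\zeta_k'$ lie outside $\Delta$ for large $k$. Their projections then lie in $Y_j$, and hence in $U$ for large $k$. A limit of rescaled secants of a $C^1$ manifold, with both ends tending to $z$, is tangent at $z$. This proves the claim. If $\dim U=0$, it says that $F(\zeta)=0$.

Let $z(t)$ be an integral curve of $F\circ\varphi$ in $U$. Then $\varphi(z(t))$ is a pair of analytic trajectories with values in $Z_0\setminus\Delta$. They have the same output and different values of $c$, which contradicts observability.
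\end{proof}

Write $\varrho_j(\zeta)=\dist(\zeta,Z_j)$. The next lemma says that being close to $Z_j$ at two instants forces a pair to be close to $Z_{j+1}$.

\begin{lemma}\label{LmTwo}
Under Assumption \ref{As1}, there exist $C>0$ and $\alpha\in(0,1]$ such that $\varrho_0\le C|H|^\alpha$ on $\mathcal P$ and, for all $0\le j<2n$, $\zeta,\zeta'\in\mathcal P$ and $0<s\le1$,
\begin{equation}\label{two}
\varrho_{j+1}(\zeta)\le C\left(s+|\zeta'-\zeta|+\frac{|\pi\zeta'-\pi\zeta-sF(\zeta)|+\varrho_j(\zeta)+\varrho_j(\zeta')}{s}\right)^{\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from (T4). On $\mathcal K_j$, the function $s+|\zeta'-\zeta|+|v-F(\zeta)|$ vanishes only where $\zeta\in Z_{j+1}$. So (T4) gives
\begin{equation}\label{onK}
\varrho_{j+1}(\zeta)\le C\big(s+|\zeta'-\zeta|+|v-F(\zeta)|\big)^\alpha\quad\mbox{on }\mathcal K_j .
\end{equation}
All the functions involved are bounded, so one exponent serves for all $j<2n$.

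Now let $\zeta,\zeta'\in\mathcal P$ be arbitrary, and denote the bracket in \dref{two} by $E$. Let $\bar\zeta$ and $\bar\zeta'$ be nearest points to $\zeta$ and $\zeta'$ in $Z_j$, and put $v=(\pi\bar\zeta'-\pi\bar\zeta)/s$. Since $F$ is Lipschitz and $s\le1$,
\begin{equation*}
s+|\bar\zeta'-\bar\zeta|+|v-F(\bar\zeta)|\le C_0E
\end{equation*}
for a constant $C_0\ge1$. If $C_0E\le1$, then $(\bar\zeta,\bar\zeta',s,v)\in\mathcal K_j$, and \dref{onK} gives
\begin{equation*}
\varrho_{j+1}(\zeta)\le\varrho_j(\zeta)+\varrho_{j+1}(\bar\zeta)\le CE^\alpha .
\end{equation*}
If $C_0E>1$, then \dref{two} holds because $\varrho_{j+1}$ is bounded.
\end{proof}

\section{High-gain with finitely many samples}\label{SecUpper}

Inequality \dref{two} divides the previous error by the time step $s$. This division is the high-gain. To apply it $2n$ times, each level must be much finer than the next one.

\begin{definition}\label{DeTree}
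Let $\kappa\ge1$. A \emph{$\kappa$-tree of depth $0$} is a single point of $\R$. For $j\ge1$, a set $\T$ with $\diam\T\le1$ is a \emph{$\kappa$-tree of depth $j$} if it is the disjoint union of two $\kappa$-trees of depth $j-1$, each of diameter at most $(\diam\T)^\kappa$.
\end{definition}

A tree of depth $j$ has $2^j$ points, and any two points of $[0,1]$ form a tree of depth $1$. A $\kappa$-tree is also a $\kappa'$-tree for $1\le\kappa'\le\kappa$. For $0<T\le1/2$, put
\begin{equation}\label{cube}
\T_T=\Big\{-\sum_{j=1}^{2n}\epsilon_js_j\ \Big|\ \epsilon_j\in\{0,1\}\Big\},\qquad s_{2n}=\frac T2,\quad s_{j-1}=s_j^{\kappa+1}.
\end{equation}
Since $\sum_{i<j}s_i\le s_j^\kappa/3$, this is a $\kappa$-tree of depth $2n$. It lies in $[-T,0]$, contains $0$, and satisfies $\gap\T_T\ge s_1/2$.

Fix $\gamma$ and $L$, and let $L'={\rm Lip}(f)(L+\max|f|)$. Let $S$ be a finite set with $\diam S\le1$. We call a family $(x_t,d_t)_{t\in S}$ in $\X\times\D$ \emph{consistent} if, for all $t<t'$ in $S$,
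\begin{equation}\label{cons}
|d_{t'}-d_t|\le L(t'-t)^\gamma,\qquad |x_{t'}-x_t-(t'-t)f(x_t,d_t)|\le L'(t'-t)^{1+\gamma}.
\end{equation}
Integrating \dref{plant} shows that the samples of any trajectory with $d\in\Theta(\gamma,L)$ are consistent.

\begin{theorem}\label{ThUpper}
Suppose that Assumption \ref{As1} holds and that \dref{plant} is observable. For each $\gamma\in(0,1]$ there exist $a\in(0,\gamma]$ and $\kappa\ge1$, and for each $L>0$ there exists $M>0$, with the following property. Let $\T$ be a $\kappa$-tree of depth $2n$, so that $\T$ has $4^n$ points. If two consistent families on $\T$ satisfy
\begin{equation}\label{noise}
|h(x_t,d_t)-h(\tilde x_t,\tilde d_t)|\le(\gap\T)^\kappa,\quad\forall\ t\in\T,
\end{equation}
then
\begin{equation}\label{main}
|c(x_t,d_t)-c(\tilde x_t,\tilde d_t)|\le M(\diam\T)^a,\quad\forall\ t\in\T .
\end{equation}
In particular, this holds for the samples of any two trajectories with disturbances in $\Theta(\gamma,L)$.
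\end{theorem}

\begin{proof}
Take $\alpha$ from Lemma \ref{LmTwo}, and set $a=\alpha\gamma$ and $\kappa=2/a$. Let $\zeta_t=(x_t,d_t,\tilde x_t,\tilde d_t)$. By \dref{cons}, for $t<t'$ in $\T$,
\begin{equation}\label{paircons}
|\zeta_{t'}-\zeta_t|\le C(t'-t)^\gamma,\qquad |\pi\zeta_{t'}-\pi\zeta_t-(t'-t)F(\zeta_t)|\le C(t'-t)^{1+\gamma}.
\end{equation}
Consider the subtrees $\T'$ in the recursive decomposition of $\T$. Define the size of $\T'$ to be $\diam\T'$ if its depth is positive, and $(\gap\T)^\kappa$ if its depth is zero. The two halves of a subtree of size $s$ then have size at most $s^\kappa$. We prove by induction that a subtree $\T'$ of depth $j$ and size $s$ satisfies
\begin{equation}\label{induct}
\varrho_j(\zeta_t)\le C_js^a,\quad\forall\ t\in\T',
\end{equation}
where $C_j$ depends neither on $\T$ nor on the two families.

For $j=0$, this follows from \dref{noise} and $\varrho_0\le C|H|^\alpha$. Let $\T'$ have depth $j+1$ and diameter $s$. Applying \dref{induct} to its two halves gives $\varrho_j(\zeta_t)\le C_js^{\kappa a}=C_js^2$ for all $t\in\T'$. Take $t=\min\T'$ and $t'=\max\T'=t+s$. By \dref{two} and \dref{paircons},
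\begin{equation*}
\varrho_{j+1}(\zeta_t)\le C(Cs^\gamma+2C_js)^\alpha\le C's^a .
\end{equation*}
The function $\varrho_{j+1}$ is $1$-Lipschitz, so at the other points of $\T'$ it is at most $C's^a+Cs^\gamma$. Since $a\le\gamma$, this proves \dref{induct} for $j+1$.

For $j=2n$, Lemma \ref{LmChain} gives $\dist(\zeta_t,\Delta)\le C_{2n}(\diam\T)^a$. As $c$ is Lipschitz, \dref{main} follows.
\end{proof}

\begin{remark}
Observability is also necessary. If two H\"older trajectories have the same output on an interval, then applying \dref{main} to trees that shrink to a point of the interval shows that they have the same value of $c$ there. Hence Definition \ref{DeObs}, observability for H\"older disturbances and the conclusion of Theorem \ref{ThUpper} are equivalent. Since $\gamma<1/2$ is allowed, the theorem also applies to sample paths of the Wiener process, as long as they stay in $\D$ and obey the H\"older bound.
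\end{remark}

\begin{remark}
The plant affects $a$, $\kappa$ and $M$, but not the number of samples. By contrast, the number of output derivatives needed by a differentiator has no bound in terms of $n$. For $\dot x=d$, $y=x^K$ with $K$ odd, the trajectories $x=t$ and $x=-t$ have different disturbances, yet their outputs agree at $t=0$ up to order $K-1$. The sampling times can even be made independent of the plant: taking $s_{j-1}=e^{-1/s_j}$ in \dref{cube} gives, for every $\kappa$, a $\kappa$-tree as soon as $T$ is small enough.
\end{remark}

\section{Optimality of the sampling scheme}\label{SecLower}

The lower bound rests on the equations
\begin{equation}\label{power}
z_1=0,\qquad \dot z_j=z_{j+1}^K\quad(1\le j<\nu),\qquad \dot z_\nu=\phi .
\end{equation}
For $\phi=1$, they have no solution on any interval. We show that they can nevertheless be satisfied on every set of bounded size that contains no tree of depth $\nu$, with uniform bounds on the derivatives.

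\begin{lemma}\label{LmLower}
Let $\kappa\ge1$, let $N$, $r$ and $K\ge3\kappa r$ be positive integers, and let $\|\cdot\|$ be the norm of $C^r[0,1]$. For every $\nu\ge1$ and $B>0$, there is a constant $C$ with the following property. Suppose that $S\subset[0,1]$ has at most $N$ points and contains no $\kappa$-tree of depth $\nu$, and that $\|\phi\|\le B$. Then there exist $z_1,\ldots,z_\nu$ with $\|z_j\|\le C\|\phi\|$ that satisfy \dref{power} at each point of $S$.
\end{lemma}

\begin{proof}
We may assume that $S\ne\emptyset$, and we use induction on $\nu$. If $\nu=1$, then $S$ is a single point $t_0$, and $z_1(t)=\int_{t_0}^t\phi$ will do. Let $\nu\ge2$.

{\it Step 1: Choice of a center.} If $S$ contains a $\kappa$-tree of depth $\nu-1$, let $\T_0$ be one of smallest diameter, and choose $t_0\in\T_0$. Otherwise choose any $t_0\in S$. Set
\begin{equation*}
z_\nu(t)=\int_{t_0}^t\phi(\tau)\,d\tau .
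\end{equation*}

{\it Step 2: Clusters.} Let $\lambda=2^{-\kappa}/N$. Consider two consecutive points of $S$ that lie strictly on the same side of $t_0$, the nearer one at distance $u$ from $t_0$. Link them if they are less than $\lambda u^\kappa$ apart. The links divide $S\setminus\{t_0\}$ into clusters $S_i$. Put $D_i=\dist(t_0,S_i)\in(0,1]$.

Along a link, the distance to $t_0$ grows by a factor of at most $1+\lambda$, and $(1+\lambda)^N<2$. So $S_i$ lies within distance $2D_i$ of $t_0$, and
\begin{equation}\label{cl1}
\diam S_i<N\lambda(2D_i)^\kappa=D_i^\kappa .
\end{equation}
Moreover,
\begin{equation}\label{cl2}
\dist(S_i,S\setminus S_i)\ge g_i:=\lambda(D_i/2)^\kappa .
\end{equation}
Indeed, a neighbor of $S_i$ at distance at least $D_i/2$ from $t_0$ is not linked to $S_i$. A neighbor nearer to $t_0$ is more than $D_i/2$ away from $S_i$.

No cluster contains a $\kappa$-tree of depth $\nu-1$. Suppose that $\T\subset S_i$ were one. By the minimality of $\T_0$ and \dref{cl1},
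\begin{equation*}
\diam\T_0\le\diam\T<D_i^\kappa\le D_i .
\end{equation*}
Since $t_0\in\T_0$, the trees $\T_0$ and $\T$ are disjoint, and $\diam(\T_0\cup\T)\ge D_i$. Their union is therefore a $\kappa$-tree of depth $\nu$ in $S$, contrary to the hypothesis.

{\it Step 3: Gluing.} Choose smooth functions $\chi_i$ that equal $1$ near $S_i$, are supported within distance $g_i/3$ of the convex hull of $S_i$, and satisfy $\|\chi_i\|\le CD_i^{-\kappa r}$. By \dref{cl2}, their supports are disjoint and do not contain $t_0$.

On the support of $\chi_i$ we have $|z_\nu|\le3D_i\|\phi\|$. Each term in a derivative of $z_\nu^K$ of order at most $r$ contains at least $K-r$ undifferentiated factors $z_\nu$. Hence $\phi_i=\chi_iz_\nu^K$ satisfies
\begin{equation*}
\|\phi_i\|\le C\|\phi\|D_i^{K-r-\kappa r}\le CB .
\end{equation*}
Apply the induction hypothesis to $S_i$ and $\phi_i$. This gives functions $z_{1,i},\ldots,z_{\nu-1,i}$ with $\|z_{j,i}\|\le C\|\phi_i\|$. Put $z_j=\sum_i\chi_iz_{j,i}$ for $j<\nu$. Since $K\ge r+2\kappa r$,
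\begin{equation*}
\|z_j\|\le C\|\phi\|\sum_iD_i^{K-r-2\kappa r}\le CN\|\phi\| .
\end{equation*}
Near $S_i$ we have $z_j=z_{j,i}$ and $\phi_i=z_\nu^K$, so \dref{power} holds on $S_i$. It also holds at $t_0$, because $z_1,\ldots,z_{\nu-1}$ vanish near $t_0$ and $z_\nu(t_0)=0$.
\end{proof}

A plant of order $n$ can realize \dref{power} with $\nu=2n$, by storing half of the variables in each of two competing trajectories. For odd $K$ and $b>0$, consider the plant with disturbance $d=(\sigma,d_1,\ldots,d_n)$ given by
\begin{equation}\label{ex}
\left\{\begin{array}{l}
\dot x_j=x_{j+1}^K+d_j\quad(1\le j<n),\qquad \dot x_n=d_n,\\[1mm]
y_1=\sigma(1-\sigma),\qquad y_2=\sigma^2(1-\sigma),\qquad y_3=(1-\sigma)x_1,\\[1mm]
y_4=(1-\sigma)d_n+\sigma(x_1-b)^K,\qquad y_5=\sigma(d_n-1),\\[1mm]
y_{5+j}=(d_j,\sigma d_j)\quad(1\le j<n).
\end{array}\right.
\end{equation}

\begin{theorem}\label{ThLower}
Let $n,N\ge1$ and $\kappa\ge1$. There exist $K$ and $b$ such that the polynomial plant \dref{ex} has the following properties.

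(i) On any interval of positive length, the output determines $(x,d)$ among all solutions with continuous disturbance.

(ii) Let $S\subset[0,1]$ have at most $N$ points and contain no $\kappa$-tree of depth $2n$. Then there are two polynomial solutions with the same output on $S$ and with $|x(t)-\tilde x(t)|\ge1$ for all $t\in[0,1]$. Their degrees and coefficients are bounded independently of $S$.

In particular, for $N=4^n-1$, assertion (ii) applies to every $S\subset[0,1]$ with fewer than $4^n$ points.
\end{theorem}

\begin{proof}
(i) Let $K$ be odd, and let two solutions have the same output. The pair $(y_1,y_2)$ determines $\sigma$, except that it does not separate $0$ from $1$. So if $\sigma\ne\tilde\sigma$ at some time, we may assume by continuity that $\sigma=0$ and $\tilde\sigma=1$ on an interval. Equality of the outputs then reads
\begin{equation}\label{match}
x_1=0,\qquad d_n=(\tilde x_1-b)^K,\qquad \tilde d_n=1,\qquad d_j=\tilde d_j=0\quad(j<n).
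\end{equation}
Successive differentiation gives $x=0$ and $d_n=0$. Hence $\tilde x_1=b$, and differentiating again gives $\tilde d_n=0$. This is a contradiction, so $\sigma=\tilde\sigma$ at all times.

Now $x_1=\tilde x_1$, by $y_3$ where $\sigma\ne1$ and by $y_4$ where $\sigma=1$. Also $d_j=\tilde d_j$ for $j<n$. The relations $x_{j+1}^K=\dot x_j-d_j$ and $d_n=\dot x_n$ give the equality of the remaining components.

(ii) Take $r=2N$ and an odd $K\ge3\kappa r$. We may assume that $S\ne\emptyset$. Apply Lemma \ref{LmLower} with $\nu=2n$ and $\phi=1$. Replace each $z_j$ by the Hermite polynomial with the same values and first derivatives on $S$. This preserves \dref{power} on $S$.

The new $z_j$ have degree less than $2N$. The coefficients of their Newton forms are divided differences of order less than $2N$, which are bounded by the $C^r$ norms of the old $z_j$. So the coefficients are bounded independently of $S$, and $|z_j|\le B_0$ on $[0,1]$ for a constant $B_0$. Put $b=2B_0+1$ and
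\begin{equation*}
x=(z_1,\ldots,z_n),\quad\sigma=0,\qquad \tilde x=(z_{n+1}+b,z_{n+2},\ldots,z_{2n}),\quad\tilde\sigma=1 .
\end{equation*}
Define $d_j$ and $\tilde d_j$ by the first line of \dref{ex}. Then \dref{power} is exactly \dref{match}, so the outputs agree on $S$. Finally, $|\tilde x_1-x_1|\ge b-2B_0=1$ on $[0,1]$.
\end{proof}

The two theorems together characterize the good sampling schemes. For a finite set $S\subset[0,1]$, let $A(S)$ be the supremum of $|c(x,d)-c(\tilde x,\tilde d)|$ at time $\max S$. The supremum is taken over all pairs of trajectories on the convex hull of $S$ that have disturbances in $\Theta(\gamma,L)$ and the same output on $S$.

\begin{corollary}\label{CoIff}
Let $S_k\subset[0,1]$ be nonempty sets of bounded cardinality with $\diam S_k\to0$. The following are equivalent:

(i) $A(S_k)\to0$ for every observable plant of order $n$ satisfying Assumption \ref{As1}, and for all $\gamma$ and $L$.

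(ii) For every $\kappa\ge1$, all but finitely many $S_k$ contain a $\kappa$-tree of depth $2n$.

The least cardinality for which this is possible is $4^n$.
\end{corollary}

\begin{proof}
Assume (ii). Theorem \ref{ThUpper} and the H\"older continuity of the trajectories give $A(S_k)\le C(\diam S_k)^a$ for large $k$.

Assume that (ii) fails for some $\kappa$. Take the plant of Theorem \ref{ThLower}, with $N$ a bound for the cardinalities and $c(x,d)=(x,d)$. The solutions constructed there lie in fixed balls $\X$ and $\D$, and their disturbances lie in a fixed set $\Theta(1,L)$. So $A(S_k)\ge1$ for infinitely many $k$.

Finally, (ii) requires $4^n$ points. Translates of the sets \dref{cube}, with $T\to0$ and $\kappa\to\infty$, satisfy (ii) with exactly that many.
\end{proof}

\begin{remark}
The disturbance enters the output of \dref{ex}, but this affects the count only by a constant factor. Consider the plant of order $n+3$
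\begin{equation*}
\dot x_j=x_{j+1}^K+x_0d_j\ \ (1\le j<n),\quad \dot x_n=w,\quad \dot w=d_n,\quad\dot\sigma=0,\quad\dot x_0=d_0 .
\end{equation*}
Its outputs are $x_0$, the vector $x_0\cdot(x_1,\ldots,x_n,w,\sigma)$, and $y_1,\ldots,y_5$ with $w$ in place of $d_n$. The output determines the state directly where $x_0\ne0$, and by Theorem \ref{ThLower}(i) on intervals where $x_0=0$. These times are dense, so the state is observable.

In the proof of (ii), take $x_0(t)=\prod_{s\in S}(t-s)$ for both solutions. The polynomials $\dot x_j-x_{j+1}^K$ vanish on $S$, so they are divisible by $x_0$, and the quotients have bounded coefficients. Thus, for $n\ge4$, estimating the state of a plant of order $n$ that is affine in $d$ and has output $h(x)$ can require $4^{n-3}$ samples.
\end{remark}

\begin{remark}\label{ReAdapt}
The count remains exponential if a deterministic rule chooses the times in $[0,1]$ from the earlier samples. Take the dynamics of \dref{ex} with the output $(x_1,d_1,\ldots,d_{n-1})$, which is observable. Let $S$ be the set chosen along the zero trajectory. If $S$ has fewer than $2^n$ points, Lemma \ref{LmLower} with $\nu=n$, $N=2^n$, $\kappa=1$, $r=2$ and $K=7$ gives a trajectory with $y=0$ and $d_n=1$ on $S$. The rule cannot distinguish it from the zero trajectory.
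\end{remark}

\section{Observer design with known disturbance dynamics}\label{SecKnown}

From now on, we work under the following assumption.

\begin{assumption}\label{As2}
The maps $f$ and $h$ are real-analytic on $\R^n\times\R^m$, and $c(x,d)=(x,d)$. System \dref{plant} is observable for every choice of closed balls $\X$ and $\D$.
\end{assumption}

Fix such balls. As in \cite{FG}, the prior dynamic information is a model $\dot v=Gv$, $d=Qv$, where $G\in\R^{q\times q}$ and $Q\in\R^{m\times q}$. Let $\mathcal V\subset\R^q$ be a closed ball and put $\Xi=\X\times\mathcal V$. For $\xi=(x_0,v)\in\Xi$, let
\begin{equation*}
\Phi(\tau,\xi)=(x(\tau),Qe^{G\tau}v),\quad\mbox{where }\dot x=f(x,Qe^{G\tau}v),\ x(0)=x_0 .
\end{equation*}
For some $T_0>0$, the map $\Phi$ is analytic near $[-T_0,T_0]\times\Xi$. Put $\mu=2(n+q)$ and
\begin{equation*}
\Lambda(\xi,\xi')=\max_{|\tau|\le T_0}|\Phi(\tau,\xi)-\Phi(\tau,\xi')| .
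\end{equation*}
The following lemma is a version of the theorem of \cite{Sontag} that is uniform as the window shrinks.

\begin{lemma}\label{LmKnown}
Under Assumption \ref{As2}, for almost every $(\theta_0,\ldots,\theta_\mu)\in(0,1)^{\mu+1}$ there exist $T_1\in(0,T_0]$, $\beta_0\in(0,1]$ and $C>0$ such that, for all $\xi,\xi'\in\Xi$ and $0<T\le T_1$,
\begin{equation}\label{known}
\Lambda(\xi,\xi')\le\frac CT\max_{0\le k\le\mu}\big|h(\Phi(-T\theta_k,\xi))-h(\Phi(-T\theta_k,\xi'))\big|^{\beta_0}.
\end{equation}
\end{lemma}

\begin{proof}
If $\Lambda(\xi,\xi')>0$, then by observability the analytic function $h(\Phi(\cdot,\xi))-h(\Phi(\cdot,\xi'))$ is not identically zero. So it has finitely many zeros in $[-T_0,0]$. Consider the tame set of all $(\xi,\xi',\tau_0,\ldots,\tau_\mu)$ for which $\Lambda(\xi,\xi')>0$ and every $-\tau_k$ is such a zero. It has finite fibers over $\Xi^2$, and hence dimension at most $\mu$. Its projection $\mathcal B$ to the variables $\tau\in\R^{\mu+1}$ has measure zero.

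By Fubini's theorem, for almost every $\theta$ the set $\{T\in(0,T_0]\ |\ T\theta\in\mathcal B\}$ has measure zero. Being tame, it is finite, so it misses some interval $(0,T_1]$. On the compact set $\Xi^2\times[0,T_1]$, the maximum in \dref{known} therefore vanishes only where $T\Lambda(\xi,\xi')=0$. Now (T4) gives \dref{known}.
\end{proof}

\section{Observer design with general disturbance}\label{SecEDO}

We now allow the model to be wrong. Suppose that the trajectory stays in $\X\times\D$ for $t\ge0$, that $d\in\Theta(\gamma,L)$, and that each measured sample $y^{\rm m}(t)$ differs from $y(t)$ by at most $\delta$. The observer does not use $\delta$.

Take $a$ and $\kappa$ from Theorem \ref{ThUpper}, and $\theta$ from Lemma \ref{LmKnown}. For a large tuning parameter $\omega$, put $T=\omega^{-3/a}$ and $t_i=iT$. At each time $t_i$, $i\ge1$, the EDO follows this scheme:
\begin{itemize}
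\item Among the consistent families on $t_i+\T_T$, choose one that minimizes $\max_t|h(x_t,d_t)-y^{\rm m}(t)|$. Let $P_i$ be its member at time $t_i$.
\item Choose $\xi_i\in\Xi$ that minimizes $\max_k|h(\Phi(-T\theta_k,\xi))-y^{\rm m}(t_i-T\theta_k)|$.
\item For $t\in[t_i,t_{i+1})$, let $(\hat x(t),\hat d(t))$ be the nearest point to $\Phi(t-t_i,\xi_i)$ in the closed ball with center $P_i$ and radius $\omega^{-2}$.
\end{itemize}
Both minima are taken over nonempty compact sets, in spaces whose dimension does not depend on $\omega$. At most $4^n+2(n+q)+1$ output samples are stored in each period. The mismatch of the model is measured by
\begin{equation*}
\eta_i=\min_{v\in\mathcal V}\ \max_{|\tau|\le T}|d(t_i+\tau)-Qe^{G\tau}v| .
\end{equation*}
If $d(t)=Qe^{Gt}v+e(t)$ with $e^{Gt}v\in\mathcal V$ for all $t\ge0$, then $\eta_i\le\sup_t|e(t)|$.

\begin{theorem}\label{ThEDO}
Under Assumption \ref{As2}, there exist positive constants $M$, $\beta$, $\ell$ and $\omega_0$ such that the following holds for all $\omega\ge\omega_0$ and $\delta\ge0$. For every trajectory in $\X\times\D$ with $d\in\Theta(\gamma,L)$, every $i\ge1$ and every $t\in[t_i,t_{i+1})$,
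\begin{equation}\label{edo}
|(\hat x(t),\hat d(t))-(x(t),d(t))|\le M\left(\frac{(\eta_i+\delta)^\beta}{\omega}+\omega^{\ell}\delta\right).
\end{equation}
Moreover, the estimate stays within distance $\omega^{-2}$ of $\X\times\D$. In particular, if $\delta=0$, the error is $O(1/\omega)$ whatever the model, and it is zero on every period with $\eta_i=0$.
\end{theorem}

\begin{proof}
The estimate is within $\omega^{-2}$ of $P_i\in\X\times\D$ by construction. By \dref{cube}, there is $\ell>0$ such that $(\gap\T_T)^\kappa\ge2\omega^{-\ell}$ for all large $\omega$. If $\delta>\omega^{-\ell}$, then \dref{edo} holds because the error is bounded. So let $\delta\le\omega^{-\ell}$.

The true samples form a consistent family with residual at most $\delta$, so the chosen family has residual at most $\delta$ as well. The two families therefore satisfy \dref{noise}. By Theorem \ref{ThUpper} and the H\"older continuity of $(x,d)$, for large $\omega$,
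\begin{equation}\label{rough}
|P_i-(x(t),d(t))|\le CT^a=C\omega^{-3}\le\omega^{-2},\quad\forall\ t\in[t_i,t_{i+1}].
\end{equation}

Next, let $v^*$ attain $\eta_i$, and put $\xi^*=(x(t_i),v^*)$. Gronwall's inequality gives
\begin{equation*}
|\Phi(\tau,\xi^*)-(x,d)(t_i+\tau)|\le C\eta_i,\quad|\tau|\le T .
\end{equation*}
So the residual of $\xi^*$, and hence that of $\xi_i$, is at most $C\eta_i+\delta$. Apply Lemma \ref{LmKnown} to $\xi_i$ and $\xi^*$. Since $\eta_i$ is uniformly bounded, we obtain
\begin{equation}\label{fine}
|\Phi(t-t_i,\xi_i)-(x(t),d(t))|\le C\omega^{3/a}(\eta_i+\delta)^{\beta_0},\quad\forall\ t\in[t_i,t_{i+1}].
\end{equation}

By \dref{rough}, the true value lies in the ball onto which we project. So the error is at most $2\omega^{-2}$, and it is also at most the right side of \dref{fine}. Take the geometric mean of these two bounds with weights $1-\vartheta$ and $\vartheta$, where $\vartheta=a/(2a+3)$. The result is $C\omega^{-1}(\eta_i+\delta)^{\vartheta\beta_0}$, which proves \dref{edo} with $\beta=\vartheta\beta_0$.
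\end{proof}

\begin{remark}
Estimate \dref{edo} is a nonlinear counterpart of the error bound stated in \cite{FG}: a better model and a higher gain both reduce the error. Here the bound holds from time $T$ on and includes noise, but the exponent $\beta$ may be less than one. The exponents come from (T4) and are not explicit. The two minimizations are in general nonconvex, and we make no claim about their computational cost.
\end{remark}

\section{Output feedback}\label{SecFeedback}

The first step of the scheme is enough for the estimation/cancellation strategy. Consider the plant with input disturbance
\begin{equation}\label{ctrl}
\dot x=f(x,u+d),\qquad y=h(x).
\end{equation}

\begin{theorem}
Let $\dot x=f(x,w)$, $y=h(x)$ satisfy Assumption \ref{As2}, with $w$ as the disturbance. Suppose that there are a continuous feedback $\psi$ and a proper, positive definite $C^1$ function $W$ such that $\nabla W(x)f(x,\psi(x))<0$ for $x\ne0$. Then, for all $R,\varepsilon,L>0$ and $\gamma\in(0,1]$, there is a piecewise constant output feedback, using $4^n$ noise free samples per period, with the following property. If $|x(0)|\le R$, $\sup_t|d(t)|\le R$ and $d\in\Theta(\gamma,L)$, then the solution of \dref{ctrl} is bounded and $\limsup_{t\to\infty}|x(t)|\le\varepsilon$.
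\end{theorem}

\begin{proof}
Choose $0<W_0<W_1$ such that $\{W\le W_0\}\subset\{|x|\le\varepsilon\}$ and $\{|x|\le R\}\subset\{W<W_1\}$. Let $\X$ be a ball containing $\{W\le W_1\}$ in its interior. Let $\mathcal U$ and $\D$ be the balls about the origin with radii $\max_{\X}|\psi|+R$ and $\max_{\X}|\psi|+2R$.

The control takes a constant value $u_i\in\mathcal U$ on $[t_i,t_{i+1})$, with $u_0=0$. On each period, $w=u+d$ takes values in $\D$ and obeys the same H\"older bound as $d$. As long as $x$ stays in $\X$, the first step of the scheme gives $P_i=(\hat x_i,\hat w_i)$ within $MT^a$ of $(x(t_i),u_{i-1}+d(t_i))$. Let $u_i$ be the nearest point of $\mathcal U$ to
\begin{equation*}
\psi(\hat x_i)-(\hat w_i-u_{i-1}).
\end{equation*}
Since $\psi(x(t))-d(t)\in\mathcal U$ and $\psi$ is uniformly continuous on $\X$, the difference $u(t)+d(t)-\psi(x(t))$ tends to zero as $T\to0$, uniformly for $t\ge T$.

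For small $T$, therefore, $\dot W$ is bounded above by a negative constant whenever $t\ge T$ and $W_0\le W\le W_1$. Also $W<W_1$ on $[0,T]$, because $x$ moves by $O(T)$ there. Hence $x$ never leaves $\{W\le W_1\}$, and it eventually remains in $\{W\le W_0\}$.
\end{proof}

\section{Conclusions}\label{SecEnd}

For Lipschitz subanalytic plants on compact sets with H\"older disturbances, observability on every interval is all that high-gain needs. The worst-case number of prescribed output samples is exactly $4^n$, and the samples must form a binary tree of separated time scales. For analytic plants, a disturbance model of order $q$ makes the estimate exact along that model at the cost of $2(n+q)+1$ further samples.

The lower bounds concern point samples. They do not limit the order of observers that filter the output continuously, and the least order of such observers is left open. Also open is the exact count for adaptive sampling, which lies between $2^n$ and $4^n$ by Remark \ref{ReAdapt} and Theorem \ref{ThUpper}.

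\end{document}
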